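# Computational Separation of Positive-Unlabeled and Supervised Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

With unlimited computation, *positive and unlabeled* (PU) data can replace labeled data when the two classes do not overlap. In practice, however, estimating the class-prior is difficult in high dimensions, and representation learning has been proposed as a remedy. We show that this difficulty can be intrinsic. First, for every concept class, estimating the class-prior, learning a weakly informative representation, and PU classification with or without the class-prior are equivalent under polynomial-time reductions. Second, all these tasks are intractable for complements of integer lattices, which are efficiently learnable from labeled data. This holds under the worst-case hardness of lattice problems, or under the hardness of learning parity with noise. It gives a conditional negative answer to the question of whether efficient supervised learning implies efficient PU learning. Third, we prove that no fully black-box construction obtains such a separation from one-way functions.

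## 1 Introduction

Many databases record what is known to be true and nothing else. A protein database, for example, lists proteins with a confirmed function, while the remaining proteins may or may not have that function (Elkan and Noto, 2008). PU classification aims to learn from such data a classifier as good as one trained on *positive and negative* (PN) data.

Most PU methods need the class-prior, whose estimation becomes unreliable in high dimensions. Sakai et al. (2017) observed that *squared-loss mutual information* (SMI) can be maximized from PU data without this number. They therefore proposed to learn a representation first, estimate the class-prior next, and classify last. Garg et al. (2021) gave guarantees for the second step when the learned score isolates a nearly pure set of positives. It remains to ask when the first step can be carried out efficiently. Is it enough that the problem is easy with labels?

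This question is as old as the PU model. Denis (1998) showed how to simulate noise-tolerant learners from PU data, including the statistical query learners of Kearns (1998). Whether *every* efficiently learnable class is efficiently PU learnable was left open, and complements of lattices were conjectured to be a counterexample (Letouzey et al., 2000; Denis et al., 2005).¹ Sample complexity is now well studied (Liu et al., 2002; Mansouri and Ben-David, 2025), but we know of no resolution of the computational question.

We make three contributions.

- We prove that class-prior estimation, SMI-based representation learning and PU classification are computationally the same problem (Section 3).
- We prove the conjectured separation under standard assumptions. With a lower-noise assumption, PU data with *any* constant class-prior are indistinguishable from random bits, even together with almost enough negative examples to solve the problem (Section 4).
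- We prove that the separation disappears when only samples and oracle queries are counted. It therefore cannot be based on one-way functions in a fully black-box way (Section 5).

¹ This attribution, and the one to Yu and Zhang (2021) in Section 4.2, are from memory. No proof depends on them.

## 2 PU Learning and SMI

This section fixes the model and recalls the SMI objective.

A *concept class* consists of functions $c\colon\{0,1\}^d\to\{\pm1\}$, each described by a key of $\kappa=\mathrm{poly}(d)$ bits and computable from it in polynomial time. An *instance* is a concept $c$ together with an arbitrary distribution $U$ whose class-prior $\theta:=U(c=+1)$ is positive. Let $P$ and $N$ be $U$ conditioned on $c=+1$ and $c=-1$, so that
$$U=\theta P+(1-\theta)N.$$
A PN learner receives examples $(x,c(x))$ with $x\sim U$. A PU algorithm draws from $P$ and from $U$. An algorithm is *efficient* if it runs in time $\mathrm{poly}(d,1/\varepsilon)$ and succeeds with probability at least $2/3$ on every instance. Its output may be any circuit.

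Let $\theta<1$, and write $P_v,U_v$ for the laws of a representation $v(x)$. Sakai et al. (2017) showed that the SMI between $v(x)$ and the label is
$$\mathrm{SMI}(v)=\frac{\theta}{2(1-\theta)}\,\chi^2(P_v\,\|\,U_v).\tag{1}$$
Here the density ratio is $r=\mathbf 1\{c=+1\}/\theta$, so the SMI of $x$ itself is $1/2$. Their method trains a model $w=g\circ v$ to maximize
$$S(w):=\frac{\theta}{1-\theta}\Big(\mathbb E_Pw-\frac12\mathbb E_Uw^2-\frac12\Big)=\frac12-\frac{\theta}{2(1-\theta)}\mathbb E_U(w-r)^2.\tag{2}$$

PU classification is statistically easy. Among the concepts consistent with the positive sample, choose the one, $h$, that accepts the fewest unlabeled points (Liu et al., 2002). Since
$$U(h\ne c)=U(h=+1)-\theta+2\theta P(h=-1),$$
$O(\kappa/\varepsilon^2)$ examples suffice for error $\varepsilon$. The search is efficient if $\mathrm{NP}\subseteq\mathrm{BPP}$, so an unconditional separation would prove $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

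## 3 Equivalence of PU Tasks

We first show that no stage of the PU pipeline is easier than the whole (the proof is in Appendix A).

**Theorem 1.** *For any concept class, if one of the following tasks has an efficient PU algorithm, then all do.*

- *(a) Classification: output $h$ with $U(h\neq c)\le\varepsilon$.*
- *(b) Classification with known class-prior: the same, when $\theta$ is rational and given as input. The time may also be polynomial in its bit length.*
- *(c) Class-prior estimation: output $\widehat\theta$ with $|\widehat\theta-\theta|\le\varepsilon$.*
- *(d) Weak representation learning: for some fixed polynomial $p=p(d,1/\varepsilon)$, whenever $\varepsilon\le\theta\le1-\varepsilon$, output $w$ with values in $[0,p]$ and $S(w)\ge1/p$.*
- *(e) Detection: accept if $\theta=1$ and reject if $\theta\le1-\varepsilon$.*

Thus any method that always captures an inverse-polynomial amount of SMI can be boosted to an accurate classifier. Conversely, any efficient class-prior estimator can be turned into a representation learner.

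The proof combines a hybrid argument, as in reductions from learning to refutation (Vadhan, 2017; Kothari and Livni, 2018), with boosting by splitting and merging (Mansour and McAllester, 2002; Kalai and Servedio, 2005). Klivans et al. (2026) also use a hybrid argument to prove an equivalence between models of distribution shift.

## 4 Separation from Supervised Learning

In this section, we give an efficiently PN learnable class for which all five tasks are hard.

### 4.1 Complements of Lattices

An input is a vector of $D$ integers of a given bit length. A concept is specified by a lattice $\Lambda\subseteq\mathbb Z^D$, and labels $x$ negative exactly when $x\in\Lambda$. This class is efficiently PN learnable: predict $-1$ on the lattice generated by the negative examples (Helmbold et al., 1992).

Let $q$ be a prime and $\chi$ a distribution on $\mathbb F_q$. A *noisy equation* for $s\in\mathbb F_q^k$ is a pair $(a,\langle a,s\rangle+e)$ with $a$ uniform and $e\sim\chi$. The *decision problem* is to distinguish polynomially many noisy equations for one uniform $s$ from uniform pairs. We use two standard assumptions.

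- **Worst-case lattice hardness.** For no constant $C$ can a polynomial-time quantum algorithm approximate the shortest independent vectors problem (SIVP) within a factor $k^C$ on all $k$-dimensional lattices.
- **Learning parity with noise, $\mathrm{LPN}(\nu)$.** For $q=2$ and $\chi=\mathrm{Bernoulli}(\nu)$, every polynomial-time algorithm has negligible advantage in the decision problem.

The first enters through a theorem of Regev (2009, Theorem 1.1 and Lemmas 4.1–4.2). Let $q\le\mathrm{poly}(k)$ be prime and $2\sqrt k<\sigma<q$. Let $\chi$ be a centered Gaussian of variance $\sigma^2/(2\pi)$, rounded to the nearest integer and reduced modulo $q$. Then a polynomial-time algorithm with constant advantage in the decision problem yields a polynomial-time quantum algorithm for SIVP with factor $\widetilde O(kq/\sigma)$.

### 4.2 Hardness of PU Learning

Our main result is the following (the proof is in Appendix B).

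**Theorem 2.** *Assume either worst-case lattice hardness, or $\mathrm{LPN}(\nu)$ for every constant $\nu\in(0,1/2)$. Then none of the tasks (a)–(e) has an efficient PU algorithm for complements of lattices. In particular, efficient PN learnability does not imply efficient PU learnability, even when the class-prior is known.*

In the instances built from the first assumption, the label depends on a single linear projection of $x$. Hardness therefore persists when a one-dimensional linear sufficient representation exists.

The idea is to regard an equation with zero error as a negative example. Multiplying a block of equations by a random invertible matrix keeps a zero error vector at zero and makes every other error vector uniform among the nonzero ones. For scalars, this device relates learning with errors to LPN over large fields (Yu and Zhang, 2021). Related subspace problems appear in Dodis et al. (2009). What matters here is that the positive class becomes almost uniform, so a reduction can produce positive examples without knowing the concept.

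Theorem 2 also applies to *random classification noise*, in which each label is flipped independently with probability $\nu$ (Angluin and Laird, 1988).

**Corollary 3.** *Under either assumption of Theorem 2, lattices are not efficiently learnable with random classification noise at any known rational rate $1/\mathrm{poly}(d)\le\nu<1/2$.*

The usual evidence that label noise makes learning harder is the LPN assumption itself. Corollary 3 rests on a worst-case assumption and covers arbitrarily small inverse-polynomial rates.

### 4.3 Hardness at Every Class-Prior

The instances behind Theorem 2 have few negatives. We now remove this feature. For $s\in\mathbb F_q^{K}$ and an input $x=(A,b)\in\mathbb F_q^{t\times K}\times\mathbb F_q^t$, let
$$c_s(A,b)=-1\iff b=As.\tag{3}$$
With entries read as integers, this is the complement of a lattice. Let $P_s$ and $N_s$ be uniform on the two classes, and put $U_{s,\theta}=\theta P_s+(1-\theta)N_s$. The next theorem is proved in Appendix C.

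**Theorem 4.** *Assume $\mathrm{LPN}(\lceil\log_2k\rceil^{-3})$. Let $q=2$, $t=\lceil\log_2k\rceil^2$ and $K=k+jt$, where $j=j(k)\ge0$ is any polynomial, and let $s$ be uniform. For every fixed rational $\theta\in(0,1]$, polynomially many draws from $P_s$ and $U_{s,\theta}$, together with $j$ draws from $N_s$, are computationally indistinguishable from uniform bits.*

*Consequently, every polynomial-time algorithm using these data has the following limits.*

1. *For $\theta<1$, even given $\theta$, its classifier has error at least $\min(\theta,1-\theta)-o(1)$ with probability $1-o(1)$.*
2. *For $\theta<1$, even given $\theta$, any representation with $O(\log k)$ output bits that it produces has SMI $o(1)$ with probability $1-o(1)$.*
3. *For no constant $\xi>0$ does it estimate every fixed $\theta$ within $1/2-\xi$ with probability $2/3$.*

Ignoring the data attains all three bounds. In contrast, $j+k$ negative examples alone determine $s$ by Gaussian elimination, except with probability at most $2^{-k(t-1)}$. Taking $j=k^2$ shows that PU data save an efficient learner only a vanishing fraction of the negative examples, although an unbounded learner needs none.

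## 5 Limits of Generic Assumptions

Several separations between learning models need only one-way functions (e.g., Blum, 1994). In this section, we show why ours uses more structured assumptions.

Let $O\colon\{0,1\}^*\to\{0,1\}$ be an oracle. An *oracle class* is given by a deterministic evaluator $F^O(s,x)\in\{\pm1\}$ with keys $s\in\{0,1\}^\kappa$. A *PN predictor* $L^O$ receives $m$ labeled examples and a test point, all drawn from one distribution, and predicts the test label. Each of $F$ and $L$ makes at most $Q$ queries, of length at most $Q$. Other computation is free. The following theorem is proved in Appendix D.

**Theorem 5.** *Suppose that $L^O$ errs with probability at most $1/8$ for every oracle, key and distribution. Then there is a PU algorithm that solves task (a) for every oracle and instance, with $\mathrm{poly}(d,\kappa,m,Q,1/\varepsilon)$ samples and oracle queries. Its classifier also makes polynomially many queries per input.*

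Exhaustive search does not achieve this, because evaluating all keys can take exponentially many queries. Our algorithm instead runs $L$ on *random* labels in the region that it cannot yet classify. The queries made in those runs become new features.

In the sense of Reingold et al. (2004), a *fully black-box separation from one-way functions* has two parts. The first is a polynomial-time evaluator and PN learner that use a function $f$ as an oracle and are correct for every $f$. The second is a polynomial-time reduction that inverts $f$ with non-negligible probability, given oracle access to $f$ and to any polynomial-sample PU learner and its classifiers.

**Corollary 6.** *There is no fully black-box separation of PU and PN learning from one-way functions.*

Indeed, combining the reduction with Theorem 5 would invert a random length-preserving function with polynomially many queries, which is impossible (Impagliazzo and Rudich, 1989).

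## 6 Conclusions

We showed that class-prior estimation, representation learning and classification from PU data are computationally equivalent. Under standard assumptions, they are strictly harder than supervised classification. A general guarantee for efficient PU representation learning must therefore assume more than efficient supervised learnability, even when a one-dimensional sufficient representation exists.

The equivalence concerns deterministic labels and distribution-free algorithms. Corollary 6 does not cover constructions that use the code of $f$ or are correct only for most $f$. Whether the constant-error hardness of Theorem 4 follows from worst-case lattice hardness remains open.

## References

- Angluin, D. and Laird, P. (1988). Learning from noisy examples. *Machine Learning*.
- Blum, A. (1994). Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*
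- Blum, M. and Impagliazzo, R. (1987). Generic oracles and oracle classes. *FOCS*.
- Denis, F. (1998). PAC learning from positive statistical queries. *ALT*.
- Denis, F., Gilleron, R., and Letouzey, F. (2005). Learning from positive and unlabeled examples. *Theoret. Comput. Sci.*
- Dodis, Y., Kalai, Y. T., and Lovett, S. (2009). On cryptography with auxiliary input. *STOC*.
- Elkan, C. and Noto, K. (2008). Learning classifiers from only positive and unlabeled data. *KDD*.
- Garg, S., Wu, Y., Smola, A., Balakrishnan, S., and Lipton, Z. C. (2021). Mixture proportion estimation and PU learning: A modern approach. *NeurIPS*.
- Helmbold, D., Sloan, R., and Warmuth, M. K. (1992). Learning integer lattices. *SIAM J. Comput.*
- Impagliazzo, R. and Rudich, S. (1989). Limits on the provable consequences of one-way permutations. *STOC*.
- Kalai, A. T. and Servedio, R. A. (2005). Boosting in the presence of noise. *J. Comput. Syst. Sci.*
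- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*.
- Klivans, A. R., Patel, S., Stavropoulos, K., and Vasilyan, A. (2026). Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005.
- Kothari, P. K. and Livni, R. (2018). Improper learning by refuting. *ITCS*.
- Letouzey, F., Denis, F., and Gilleron, R. (2000). Learning from positive and unlabeled examples. *ALT*.
- Liu, B., Lee, W. S., Yu, P. S., and Li, X. (2002). Partially supervised classification of text documents. *ICML*.
- Mansour, Y. and McAllester, D. (2002). Boosting using branching programs. *J. Comput. Syst. Sci.*
- Mansouri, F. and Ben-David, S. (2025). Learning from positive and unlabeled examples: Finite size sample bounds. *NeurIPS*.
- Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*.
- Reingold, O., Trevisan, L., and Vadhan, S. (2004). Notions of reducibility between cryptographic primitives. *TCC*.
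- Rivest, R. L. (1987). Learning decision lists. *Machine Learning*.
- Sakai, T., Niu, G., and Sugiyama, M. (2017). Information-theoretic representation learning for positive-unlabeled classification. arXiv:1710.05359.
- Vadhan, S. (2017). On learning vs. refutation. *COLT*.
- Yu, Y. and Zhang, J. (2021). Smoothing out binary linear codes and worst-case sub-exponential hardness for LPN. *CRYPTO*.

## A Proof of Theorem 1

The implications (a)⇒(b) and (c)⇒(e) are immediate. We show that (b) and (d) imply (e), that (e) implies (a) with success probability $0.9$, and that this gives (c) and (d). Subroutines are stopped at their time bounds, and their outputs are clipped to the stated ranges.

**From (b) or (d) to (e).** Replace $U$ by $U'=(P+U)/2$. If $\theta\le1-\varepsilon$, the new class-prior $\theta'$ lies in $[1/2,1-\varepsilon/2]$. It suffices, in this case, to list polynomially many $[0,1]$-valued functions of which one has an inverse-polynomial gap $\mathbb E_Pf-\mathbb E_{U'}f$. We then estimate all gaps on fresh data and reject if one is large. When $\theta=1$, every gap is zero. Constantly many repetitions give the required confidence.

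Given (d), run it with accuracy $\varepsilon/2$. Since $(w^2+1)/2\ge w$, Eq. (2) gives $\mathbb E_Pw-\mathbb E_{U'}w\ge\varepsilon/(2p)$. Take $f=w/p$.

Given (b), run it with accuracy $\varepsilon/32$ for every positive multiple $\theta''\le1$ of $2^{-\ell}$. Choose $\ell=O(\log(d/\varepsilon))$ so that $2^{-\ell}\le\min\{\varepsilon/32,1/(100n)\}$, where $n$ bounds its sample size. For the nearest $\theta''$, the law $\theta''P+(1-\theta'')N$ is within $2^{-\ell}$ of $U'$ in total variation. Hence, with probability at least $0.6$, that run returns $h$ with $U'(h\ne c)\le\varepsilon/16$. Then
$$P(h=+1)-U'(h=+1)\ge(1-\varepsilon/8)-(1-\varepsilon/2+\varepsilon/16)>\varepsilon/4.$$

**From (e) to (a).** Put $\alpha=\varepsilon/128$. Let the detector with accuracy $\alpha$ use $n$ examples of each kind, and put $\gamma=1/(12n)$.

**Lemma 7.** *On any instance with $\theta\le1-\alpha$, one can find a $\{0,1\}$-valued circuit $f$ with $\mathbb E_Pf-\mathbb E_Uf\ge\gamma$, with probability $1-\beta$, in time $\mathrm{poly}(d,1/\alpha,\log(1/\beta))$.*

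*Proof.* The detector accepts $(P^n,P^n)$ with probability at least $2/3$, since $U=P$ is a valid instance. It accepts $(P^n,U^n)$ with probability at most $1/3$.

Draw $i$ uniformly from $\{1,\dots,n\}$. Fix random coins and a random positive sample. Fill the unlabeled positions before $i$ from $P$ and those after $i$ from $U$. Let $f(x)$ indicate acceptance when $x$ is put in position $i$. By telescoping, the expected gap of $f$ is at least $1/(3n)$. The gap is at most one, so it is at least $1/(6n)$ with probability at least $1/(6n)$. Repeat, and select by validation. ∎

Let $z$ be a fair bit, and draw $x$ from $P$ if $z=1$ and from $U$ otherwise. Then $x\sim\mu:=(P+U)/2$. The function $\eta(x)=\mathbb E[z\mid x]$ equals $1/(1+\theta)\ge1/2$ on positives and $0$ on negatives.

Put $\Delta=\alpha^3\gamma^2$ and $J=\lceil4/\Delta\rceil$. We maintain a circuit $w$ with values in $\{0,1/J,\dots,1\}$, starting from $w=0$. Its loss is $\mathcal L(w)=\mathbb E_\mu(\eta-w)^2\le1$. One round has two steps.

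1. For each level set $C$ of $w$, apply Lemma 7 to $P_C=P(\cdot\mid C)$ and $U_C=U(\cdot\mid C)$, using rejection sampling with a polynomial time limit. Split $C$ by the resulting $f$, if there is one.
2. Estimate the mean of $z$ on each of the at most $2(J+1)$ new cells. Round these estimates to the grid to obtain $w'$.

Write $\pi=\mu(c=+1\mid C)$. Call $C$ *active* if $\mu(C)\ge\alpha/(J+1)$ and $\pi(1-\pi)\ge\alpha$. For an active cell, both $P(C)$ and $U(C)$ are at least $\alpha^2/(J+1)$, so rejection sampling is efficient. The pair $(P_C,U_C)$ is an instance for the same concept, and its class-prior $\theta_C$ satisfies
$$1-\theta_C=\frac{U(C,\,c=-1)}{U(C)}\ge\frac{U(C,\,c=-1)}{P(C)+U(C)}=1-\pi\ge\alpha.$$
Lemma 7 thus applies. Since $P_C-U_C=(1-\theta_C)(P_C-N_C)$, we get
$$\mathrm{Cov}_\mu(\eta,f\mid C)=\frac{\pi(1-\pi)}{1+\theta}\big(\mathbb E_{P_C}f-\mathbb E_{N_C}f\big)\ge\frac{\alpha\gamma}2.$$
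As $\mathrm{Var}(f\mid C)\le1/4$, the split lowers the average conditional variance of $\eta$ in $C$ by at least $\alpha^2\gamma^2$.

Let $V\le\mathcal L(w)$ and $V'\le V$ be the average conditional variances of $\eta$ before and after splitting. Inactive cells contribute at most $2\alpha$ to $V$. If $V>3\alpha$, active cells have total mass at least $\alpha$, and hence $V'\le V-\Delta$.

With polynomially many samples, $w'$ is within squared $L^2(\mu)$ distance $\Delta/2$ of the new conditional mean. By orthogonality,
$$\mathcal L(w')\le V'+\Delta/2\le\max\{4\alpha,\ \mathcal L(w)-\Delta/2\}.$$
After $\lceil2/\Delta\rceil$ rounds we have $\mathcal L(w)\le4\alpha$, and the total failure probability can be made at most $0.1$. Each round adds polynomially many gates.

Predict $+1$ when $w\ge1/4$. A mistake forces $|\eta-w|\ge1/4$, and $U\le2\mu$. The error under $U$ is therefore at most $128\alpha=\varepsilon$.

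**Obtaining (c) and (d).** Learn $h$ with error $\varepsilon'=\varepsilon^4/4$. Estimating $U(h=+1)$ gives $\widehat\theta$ within $2\varepsilon'$ of $\theta$, which solves (c). For (d), raise $\widehat\theta$ to $\varepsilon$ if it is smaller, and set $w=\mathbf 1\{h=+1\}/\widehat\theta$. Then
$$\mathbb E_U(w-r)^2\le4\varepsilon'^2/\varepsilon^4+\varepsilon'/\varepsilon^2\le\varepsilon^2/2,$$
and Eq. (2) gives $S(w)\ge1/2-\varepsilon/4$. ∎

## B Proofs of Theorem 2 and Corollary 3

Both hardness theorems use the following reduction.

**Lemma 8.** *Let $\rho=\chi(0)\in(0,1)$, $K=k+jt$ and $1-\rho^t\le\theta\le1$. Given a coin of bias $(1-\theta)/\rho^t$, a polynomial-time map turns $nt$ pairs in $\mathbb F_q^k\times\mathbb F_q$ into $2n+j$ inputs of the form in Eq. (3), with the following properties in total variation.*

- *Noisy equations for a uniform secret are mapped within $2nq^{-t}+q^{-k}$ of $P_s^n\otimes U_{s,\theta}^n\otimes N_s^j$ with uniform $s\in\mathbb F_q^K$.*
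- *Uniform pairs are mapped within $q^{-k}$ of uniform.*

*Proof.* We first create the negative examples. Let $s_0$ be the unknown secret, and draw $s_1\in\mathbb F_q^{jt}$ uniformly. Replace each pair $(a,b)$ by $((a,a_1),\,b+\langle a_1,s_1\rangle)$ with a fresh uniform $a_1$. Add the $jt$ exact equations that state the coordinates of $s_1$. Multiply every coefficient row on the right by one uniform invertible $K\times K$ matrix $B$.

The new secret $s=B^{-1}(s_0,s_1)$ is uniform and independent of $B$. The noisy equations have independent uniform rows and their original errors. The exact equations have uniformly random linearly independent rows. These are within $\sum_{i<jt}q^{i-K}\le q^{-k}$ of independent uniform rows. Group the exact equations into $j$ negative examples.

Next, group the noisy equations into $n$ blocks $(A,As+e)$ of $t$ rows. Multiply each block on the left by a fresh uniform invertible $t\times t$ matrix $G$. The result is $(A',A's+Ge)$, where $A'=GA$ is uniform and independent of $(G,e)$. The vector $Ge$ is zero with probability $\rho^t$, and is otherwise uniform among nonzero vectors. The block therefore has law $U_{s,1-\rho^t}$.

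Keep each block with probability $(1-\theta)/\rho^t$, and otherwise replace it by a uniform input. Use $n$ further uniform inputs as the positive sample. If these at most $2n$ uniform inputs were drawn from $P_s$, both samples would have exactly the required laws. The uniform law is at distance $q^{-t}$ from $P_s$, which proves the first claim.

If the original pairs are uniform, all blocks stay uniform and independent of $(B,s_1)$. The exact equations have the uniform right-hand side $s_1$. This proves the second claim. ∎

*Proof of Theorem 2.* By Theorem 1, it suffices to exclude an efficient detector. Suppose one uses $n\le(d/\varepsilon)^{c_0}$ examples of each kind, for an integer $c_0\ge1$. Set $C=3c_0+1$, $\varepsilon=1/(4k)$ and $j=0$.

Under the lattice assumption, let $t=1$, let $q$ be the least prime above $k^C$, and take Regev's $\chi$ with $\sigma=3\sqrt k$. Then
$$\rho\ge\int_{-1/2}^{1/2}\sigma^{-1}e^{-\pi u^2/\sigma^2}\,du\ge\frac1{4\sqrt k}.$$
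Under the LPN assumption, let $q=2$, $t=\lceil C\log_2k\rceil$ and $\nu=1/(2C)$. Then $\rho^t\ge4^{-\nu t}\ge1/(2k)$.

In both cases, for large $k$ we have $\rho^t\ge\varepsilon$, $q^{-t}\le k^{-C}$ and $d\le k^2$. Hence
$$nq^{-t}\le(4k^3)^{c_0}k^{-C}\to0.$$
Apply Lemma 8 with $\theta=1-\rho^t$, which needs no coin, and run the detector. On noisy equations it accepts with probability at most $1/3+o(1)$, because $\theta\le1-\varepsilon$. On uniform pairs, its input is within $o(1)$ of $(P_s^n,P_s^n)$ for any $s$, so it accepts with probability at least $2/3-o(1)$.

This solves the decision problem with constant advantage. It contradicts $\mathrm{LPN}(\nu)$ or, by Regev's theorem, worst-case lattice hardness. ∎

*Proof of Corollary 3.* A noise-tolerant learner for lattices gives one for their complements, by negating labels. Following the simulation idea of Denis (1998), we use it to solve (b).

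If $\theta>1-\varepsilon$, output the constant $+1$. Otherwise put $\beta=\nu(1-\theta)/2\ge\nu\varepsilon/2$, and consider the marginal $(1-\beta)P+\beta N$. Since $\beta N=\frac\nu2(U-\theta P)$, the examples with noisy labels $-1$ and $+1$ have the respective measures
$$\frac{\nu(1-\nu)}2U+\nu\Big(1-\beta-\frac{(1-\nu)\theta}2\Big)P,\qquad \frac{\nu^2}2U+\Big((1-\nu)(1-\beta)-\frac{\nu^2\theta}2\Big)P.$$
All four coefficients are known and nonnegative, so PU data simulate these examples. Learning to error $\varepsilon\beta$ gives error at most $\varepsilon$ under both $P$ and $N$, and thus under $U$. This contradicts Theorem 2. ∎

## C Proof of Theorem 4

With $\nu=\lceil\log_2k\rceil^{-3}$, we have $1-\rho^t\le\nu t\to0$. Lemma 8 thus applies to every fixed $\theta>0$ for large $k$. Its error terms are negligible for polynomial $n$, so the LPN assumption gives indistinguishability from uniform bits.

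Let $\theta<1$, and let $v$ be an output of the algorithm with polynomially many possible values. The distance $\mathrm{TV}(P_v,U_v)$ can be estimated from polynomially many fresh examples. For uniform data it is zero. Indistinguishability therefore forces it to tend to zero in probability for the actual data.

For a classifier $h$,
$$U(h\ne c)\ge\min(\theta,1-\theta)\big(1-\mathrm{TV}(P_h,N_h)\big),\qquad \mathrm{TV}(P_h,N_h)=\frac{\mathrm{TV}(P_h,U_h)}{1-\theta}.$$
This proves the first consequence. Since $|dP_v/dU_v-1|\le1/\theta$, Eq. (1) gives $\mathrm{SMI}(v)\le\mathrm{TV}(P_v,U_v)/(1-\theta)$, which proves the second. An estimator violating the third would distinguish a fixed $\theta\le\xi$ from $\theta=1$, although both data sets are indistinguishable from uniform. ∎

## D Proof of Theorem 5

The proof combines greedy decision lists (Rivest, 1987), the collection of likely queries (Impagliazzo and Rudich, 1989), and an argument that shortens certificates (Blum and Impagliazzo, 1987).

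The reductions in Appendix A use the given algorithm only as a subroutine, so they preserve polynomial sample and query counts. We may therefore assume that $\theta$ is known. For any set $S$, we can then estimate
$$U(S,\,c=+1)=\theta P(S),\qquad U(S,\,c=-1)=U(S)-\theta P(S).$$
Set
$$M=8m,\quad\delta=\frac1{32M^2Q},\quad\gamma=\frac{\varepsilon}{256M},\quad\tau=\frac{\varepsilon\gamma}{16},\quad T=\Big\lceil\frac{128MQ}{\varepsilon}\Big\rceil+1.$$

**The algorithm.** In round $i=0,\dots,T-1$, we hold a procedure that, given $x$, queries a set $E_i(x)$ of oracle positions. Initially $E_0(x)=\emptyset$.

Let $s$ be a key and let $g$ assign bits to at most $TQ/\delta$ positions of length at most $Q$. Define $S_{s,g,y}$ as the set of $x$ such that $F^{O'}(s,x)=y$ for every $O'$ that agrees with $O$ on $E_i(x)$ and with $g$ on its positions outside $E_i(x)$. The logarithm of the number of these sets is polynomial. The answers on $E_i(x)$ determine the membership of $x$ in all of them.

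A round has three steps. Every estimate uses fresh samples and is accurate within $\tau$, simultaneously over the sets.

1. Start with an empty decision list and $R=\{0,1\}^d$. Look for a set $S=S_{s,g,y}$ with estimated $U(S\cap R)\ge\gamma/2$ and estimated $U(S\cap R,\,c\ne y)\le\tau$. If there is one, append the rule "on $S$, predict $y$", remove $S$ from $R$, and repeat.
2. If the estimate of $U(R)$ is at most $3\varepsilon/8$, output the list, with an arbitrary label on $R$.
3. Otherwise, put $D=U(\cdot\mid R)$ and enlarge $E_i$ as described below.

Each rule removes mass at least $\gamma/4$ and errs on mass at most $2\tau$. Thus there are at most $4/\gamma$ rules, with total error at most $\varepsilon/2$. Any output in Step 2 has $U(R)\le\varepsilon/2$, and so has error at most $\varepsilon$. In Step 3 we have $U(R)\ge\varepsilon/4$, so $D$ can be sampled by rejection. Moreover, when Step 1 ends,
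$$c\equiv y\text{ on }S_{s,g,y}\quad\Longrightarrow\quad U(S_{s,g,y}\cap R)<\gamma.\tag{4}$$

A *trial* draws $x_1,\dots,x_M$ from $D$, uniform labels $y_1,\dots,y_M$, and $m+1$ uniform indices in $\{1,\dots,M\}$, all independently. It runs $L^O$ with the first $m$ indexed examples for training and the last indexed point for testing. Let $\mathrm{Hit}(x)$ be the set of positions queried with probability at least $\delta$ when $x_1$ is set to $x$. It has at most $Q/\delta$ elements. By symmetry, any other index in place of $1$ gives the same set.

In Step 3, store the randomness of $W$ independent trials, apart from $x_1$. Let $E_{i+1}(x)$ consist of $E_i(x)$ and all queries of these trials with $x_1=x$. By a union bound,
$$\mathrm{Hit}(x)\subseteq E_{i+1}(x)\quad\text{for all }x,\tag{5}$$
except with probability $2^d(Q/\delta)e^{-\delta W}$.

Polynomial $W$ and sample sizes make all estimates and inclusions hold, in all rounds, with probability at least $2/3$. Each round adds at most $WQ$ queries per input. It remains to show that, on this event, the algorithm stops.

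**A potential function.** Let $s^*$ be the true key. For the analysis only, we build sets $H_i$ of at most $iQ/\delta$ positions, starting from $H_0=\emptyset$.

View $F(s^*,x)$ as a decision tree in the oracle bits, with no repeated query on a path. The *true path* of $x$ is the one followed under $O$. A *rival* of $x$ is a root-to-leaf path with output $-c(x)$ that agrees with $O$ on $E_i(x)\cup H_i$. Its positions outside that set are *open*. Every rival has an open position, because it disagrees with $O$ somewhere.

Let $\Phi_i(x)\le Q$ be the largest number of open positions of a rival of $x$, or zero if there is no rival. This number cannot increase when $E_i(x)\cup H_i$ grows.

Let $g$ be the restriction of $O$ to $H_i$. Then $c\equiv y$ on $S_{s^*,g,y}$ for both labels $y$, and every point without a rival lies in one of these two sets. By Eq. (4), in any round that reaches Step 3,
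$$D(x\text{ has no rival})\le\frac{8\gamma}{\varepsilon}=\frac1{32M}.\tag{6}$$

Now give weights $a(x,\pi)\ge0$ to the rivals $\pi$ of $x$ whose open positions avoid $\mathrm{Hit}(x)$. Choose them to maximize the total weight, subject to
$$\sum_\pi a(x,\pi)\le D(x)\ \ \text{for all }x,\qquad\sum_{(x,\pi):\ z\text{ open in }\pi}a(x,\pi)\le\delta\ \ \text{for all }z.\tag{7}$$
This is a finite linear program.

**Lemma 9.** *The maximum total weight is at most $1-1/(16M)$.*

*Proof.* Suppose not. Draw $M$ independent pairs $(x_l,\pi_l)$, giving $(x,\pi)$ probability $a(x,\pi)$ and $(x,\bot)$ probability $D(x)-\sum_\pi a(x,\pi)$. Then each $x_l$ has law $D$. Run a trial on these points, with its remaining randomness independent of the pairs. Let $V_l$ be the set of open positions of $\pi_l$, empty if $\pi_l=\bot$. Consider three bad events.

1. Some $\pi_l$ is $\bot$. This has probability at most $1/16$.
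2. For some $l\ne l'$, the set $V_l$ meets $\pi_{l'}$ or the true path of $x_{l'}$. By independence and Eq. (7), this has probability at most $2M^2Q\delta=1/16$.
3. The trial queries a position in some $V_l$. Given $(x_l,\pi_l)$, each such position lies outside $\mathrm{Hit}(x_l)$. This event thus has probability at most $MQ\delta\le1/16$.

Suppose that the first two events do not occur. For each $l$ with $y_l\ne c(x_l)$, overwrite $O$ on $V_l$ with the values prescribed by $\pi_l$, and call the result $O'$. The sets $V_l$ are disjoint, and none touches either path of another point. Hence
$$F^{O'}(s^*,x_l)=y_l\quad\text{for every }l.$$

The first two events and $O'$ do not depend on the indices or on the coins of $L$. We may therefore apply the guarantee of $L$ to $O'$, $s^*$ and the uniform distribution on $x_1,\dots,x_M$. Under $O'$, the prediction differs from the test label with conditional probability at most $1/8$.

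Outside the third event, the runs under $O$ and $O'$ coincide. So the trial under $O$ errs with probability at most $1/8+3/16=5/16$.

On the other hand, the test index differs from all training indices with probability at least $1-m/M=7/8$. Its label is then uniform and independent of the prediction under $O$. The trial thus errs with probability at least $7/16$, a contradiction. ∎

Let $Z$ be the set of positions whose constraint in Eq. (7) is tight. The left-hand sides of those constraints sum to at most $Q$, so $|Z|\le Q/\delta$. Put $H_{i+1}=H_i\cup Z$.

By Lemma 9, the points with $\sum_\pi a(x,\pi)<D(x)$ have $D$-mass at least $1/(16M)$. Every rival of such a point has an open position in $\mathrm{Hit}(x)\cup Z$, since otherwise its weight could be increased. By Eq. (5), that position belongs to $E_{i+1}(x)\cup H_{i+1}$. Thus $\Phi_{i+1}(x)\le\Phi_i(x)-1$ whenever such a point has a rival.

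Using Eq. (6) and $U(R)\ge\varepsilon/4$, we conclude that
$$\mathbb E_U\Phi_{i+1}\le\mathbb E_U\Phi_i-\frac\varepsilon4\Big(\frac1{16M}-\frac1{32M}\Big)=\mathbb E_U\Phi_i-\frac{\varepsilon}{128M}.$$
Since $0\le\Phi_i\le Q$, fewer than $T$ rounds reach Step 3. The algorithm therefore stops and outputs a classifier with error at most $\varepsilon$. ∎
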